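\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Swap-Test Converse Bounds for Compression of Partially-Exchangeable States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give an elementary proof of Baghali Khanian's ``pretty strong''
converse for the blind and visible compression, without shared entanglement, of a
finite-dimensional partially-exchangeable source $\rho^{AR}$. It states that $n$
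copies require $nS(A)_\rho-O(\sqrt n)$ qubits if the error in purified distance is
below $\frac{1}{3\sqrt2}$. Our proof compares the expectation of one observable, a
truncated swap, in the source and in the decoded state. It needs no smooth
entropies or chain rules, recovers the explicit bound at every block length, and
applies to every fixed error below $\frac12$.

For the same sources, one further step, based on Jensen's formula, covers every
fixed error below $1$ and shows that the fidelity decays exponentially at rates
below $S(A)_\rho$. We also give short derivations of the two other bounds in the
same work: the bound in terms of the R\'enyi entanglement of purification, and the
bound for blind compression with super-unital decoders.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Schumacher showed that many copies of a quantum system $A$ can be stored in $S(A)$
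qubits per copy, and that for an ensemble of pure states no smaller rate is
possible~\cite{Schumacher}. For mixed states the answer depends on what the encoder
knows. In the visible scheme, where the encoder is told which state was emitted, the
work of Horodecki~\cite{Horodecki} and Hayashi~\cite{Hayashi} identifies the optimal
rate with the regularized entanglement of purification~\cite{THLD}. In the blind
scheme, the rate was determined by Koashi and Imoto~\cite{KI}. Khanian and Winter
extended their result to sources $\rho^{AR}$ with an arbitrary quantum reference
$R$~\cite{KW}.

These rates refer to vanishing error. A strong converse adds that no fixed error
below $1$ allows a smaller rate, and a pretty strong converse~\cite{MW} says the
same for errors below some positive constant. Baghali Khanian obtained a result of
the second kind for partially-exchangeable states, whose reference contains a system
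that can be swapped with $A$~\cite[Theorem~3]{Khanian}. In both schemes, and for any
error $\epsilon<\frac1{3\sqrt2}$, the compressed system must have
$nS(A)_\rho-O(\sqrt n)$ qubits. Earlier, Christandl and Winter had evaluated the
entanglement of purification of states with symmetric or antisymmetric
support~\cite{CW}. The proof in~\cite{Khanian} is a one-shot version of such an
entropy calculation. It combines Uhlmann's theorem with three applications of chain
rules for smooth entropies, the duality and the comparison of smooth min- and
max-entropies, and the asymptotic equipartition property.

More recently, Kuroiwa proved an exponential strong converse for the blind
compression of arbitrary sources~\cite{Kuroiwa}. That proof rests on the
Koashi-Imoto decomposition and does not address the visible scheme. To our
knowledge, the argument in~\cite{Khanian} is the only earlier proof of the pretty
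strong converse that covers both schemes.

In this paper, we prove this theorem, the leading result of~\cite{Khanian}, by
measuring the swap. In the source, the swap has the definite value $\pm1$. In a
state decoded from a system $M$, its expectation has modulus at most $|M|$ times the
largest eigenvalue of the reference (Lemma~\ref{lem:swap}). After the atypically
large eigenvalues are cut off, comparing these two facts gives the theorem
(Theorem~\ref{thm:main} and Corollary~\ref{cor:original}). Apart from linear
algebra, we use only Hoeffding's inequality and the fact that the trace distance is
at most the purified distance.

The same lemma gives an exponential strong converse for these sources
(Theorem~\ref{thm:strong}), which appears to be new in the visible scheme. The plan
of this additional step comes from Kondra, Brinster, Kampermann, Bru{\ss} and
Wyderka~\cite{Kondra}, who strengthened the converse of~\cite{MW} for degradable
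channels. They exchange subsets of the $n$ systems, lose a dimension factor for each
system left in place, and combine the estimates by polynomial approximation. We
combine our estimates by Jensen's formula instead. The principle that a bounded
analytic function cannot be very small on an arc unless it is small at the origin is
classical; see Borwein and Erd\'elyi~\cite{BE} for results of this type.

\medskip
We fix notation below and describe the task in Section~\ref{sec:model}.
Section~\ref{sec:pe} contains the proof of the pretty strong converse, followed by
its extension to all errors. Sections~\ref{sec:visible} and~\ref{sec:blind} treat
the two remaining bounds of~\cite{Khanian}, and Section~\ref{sec:discussion}
concludes. Two classical facts are stated in the Appendix.

\medskip
\textbf{Notation and Definitions.}
All systems are finite dimensional, $|A|$ is the dimension of $A$, and superscripts
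indicate marginals. We write $\log$ for the binary and $\ln$ for the natural
logarithm, and $\|\cdot\|_p$ for the Schatten norms. The von Neumann and R\'enyi
entropies are $S(\rho)=-\Tr\rho\log\rho$ and
$S_\alpha(\rho)=\frac1{1-\alpha}\log\Tr\rho^\alpha$. The fidelity is
$F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. The purified distance $P=\sqrt{1-F^2}$
satisfies~\cite{FvdG}
\begin{equation}\label{eq:fvdg}
  \|\rho-\xi\|_1\le 2P(\rho,\xi).
\end{equation}
If the state $\rho$ is supported in the range of a projector $G$, the Cauchy-Schwarz
inequality gives
\begin{equation}\label{eq:support}
  F(\rho,\xi)=\|\sqrt\rho\,G\sqrt\xi\|_1\le\|G\sqrt\xi\|_2=\sqrt{\Tr G\xi}.
\end{equation}
For a copy $B'$ of a system $B$, we write $W_{BB'}$ for the swap. It is a Hermitian
unitary, and
\begin{equation}\label{eq:trick}
  \Tr\big[W_{BB'}(X\ox Y)\big]=\Tr XY .
\end{equation}

\section{Compression model}\label{sec:model}

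We use the model of~\cite{Khanian}. The source is a state $\rho^{AR}$ with an
extension $\rho^{ACR}$. The system $C$ is the side information of the encoder. It is
trivial in the blind scheme and arbitrary in the visible scheme, where it may even
purify the source. A code for $n$ independent copies consists of two channels, an
encoder $A^nC^n\to M$ and a decoder $\cD:M\to A^n$. The two parties share no
entanglement or other resource. If $\sigma^{MR^n}$ is the encoded state and $\xi$
the decoded state, then
\begin{equation}\label{eq:model}
  \xi^{A^nR^n}=(\cD\ox\id)(\sigma^{MR^n}),\qquad \sigma^{R^n}=(\rho^R)^{\ox n}.
\end{equation}
The second identity holds because the encoder does not act on $R^n$. We use nothing
else about the encoder, so the two schemes are treated together.

The code has rate $Q=\frac1n\log|M|$ and fidelity
$\overline F=F\big((\rho^{AR})^{\ox n},\xi\big)$. It has error $\epsilon$ if
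$P\big((\rho^{AR})^{\ox n},\xi\big)\le\epsilon$. We write $\cM(n,\epsilon)$ for the
least $|M|$ among codes with error $\epsilon$.

\section{Compression of partially-exchangeable states}\label{sec:pe}

We first evaluate the swap in the source and bound it in a decoded state. The
converse bounds follow by comparing the two.

\subsection{The swap in the source and in the decoded state}

\begin{definition}[\cite{Khanian}]\label{def:pe}
A state $\rho^{AR}$ is partially exchangeable if there is an isometry
$U:R\hookrightarrow A'R'$, with $A'$ a copy of $A$, that takes a purification of
$\rho^{AR}$ to a vector $|\varphi\rangle$ satisfying
$W_{AA'}|\varphi\rangle\langle\varphi|W_{AA'}=|\varphi\rangle\langle\varphi|$.
\end{definition}

Thus $|\varphi\rangle$ is an eigenvector of $W_{AA'}$, with an eigenvalue
$s\in\{1,-1\}$. Its marginal $\rho^{AA'}$ therefore satisfies
\begin{equation}\label{eq:sym}
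  W_{AA'}\,\rho^{AA'}=s\,\rho^{AA'},\qquad \rho^{A'}=\rho^A .
\end{equation}
Applying $U$ to each copy of $R$ and discarding $R'$ preserves the
form~\eqref{eq:model} and cannot decrease the fidelity. So in the proofs of this
section we take $R=A'$, and we write $\rho_n=(\rho^{AA'})^{\ox n}$.

\begin{lemma}\label{lem:swap}
Let $\cD:M\to B$ be a channel and let $B'$ be a copy of $B$. For every positive
semidefinite operator $\sigma^{MB'}$,
\[
  \big|\Tr\big[W_{BB'}\,(\cD\ox\id)(\sigma)\big]\big|
  \le |M|\,\|\sigma^{B'}\|_\infty .
\]
\end{lemma}

\begin{proof}
We move the decoder to the other side of the swap. Regard the adjoint $\cD^\dagger$
as a completely positive map from $B'$ to a copy $M'$ of $M$, and put
$\gamma=(\id\ox\cD^\dagger)(\sigma)\ge0$. Then
\[
  \Tr\big[W_{BB'}\,(\cD\ox\id)(\sigma)\big]=\Tr\big[W_{MM'}\,\gamma\big].
\]
Indeed, both sides are linear in $\sigma$, and by Eq.~\eqref{eq:trick} the case
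$\sigma=X\ox Y$ reads $\Tr\cD(X)Y=\Tr X\cD^\dagger(Y)$. Since $W_{MM'}$ is unitary
and $\Tr\cD(\1_M)=|M|$,
\[
  \big|\Tr[W_{MM'}\gamma]\big|\le\Tr\gamma
  =\Tr\big[\cD(\1_M)\,\sigma^{B'}\big]\le|M|\,\|\sigma^{B'}\|_\infty . \qedhere
\]
\end{proof}

For $\sigma=\frac1N\sum_{x=1}^N\sigma_x\ox|x\rangle\langle x|$, the lemma is Nayak's
bound~\cite{Nayak}: one of $N$ equally likely messages can be recovered from $M$
with probability at most $|M|/N$.

\subsection{Pretty strong converse}

Let $\theta=\log(1/p_{\min})$, where $p_{\min}$ is the smallest nonzero eigenvalue
of $\rho^A$.

\begin{theorem}\label{thm:main}
Let $\rho^{AR}$ be partially exchangeable. For every $n\ge1$ and $u>0$, every blind
or visible code with error $\epsilon$ satisfies
\begin{equation}\label{eq:main}
  |M|\ \ge\ \big(1-2\epsilon-2e^{-2u^2}\big)\,2^{\,nS(A)_\rho-u\theta\sqrt n}.
\end{equation}
In particular, $\log\cM(n,\epsilon)\ge nS(A)_\rho-O(\sqrt n)$ for every fixed
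$\epsilon<\frac12$.
\end{theorem}

\begin{proof}
Put $\lambda=2^{-nS(A)_\rho+u\theta\sqrt n}$, and let $\Pi$ project onto the
eigenspaces of $(\rho^A)^{\ox n}$ with eigenvalue at most $\lambda$. By Hoeffding's
inequality (Lemma~\ref{lem:typical}),
\begin{equation}\label{eq:tail}
  \Tr\big[(\1-\Pi)(\rho^A)^{\ox n}\big]\le e^{-2u^2}.
\end{equation}
With $W$ the swap of $A^n$ and ${A'}^n$, consider the observable
\[
  T=s^n(\1\ox\Pi)\,W\,(\1\ox\Pi)=s^n(\Pi\ox\Pi)\,W,\qquad \|T\|_\infty\le1 .
\]
For the source, Eq.~\eqref{eq:sym}, Eq.~\eqref{eq:tail} and the union bound give
\[
  \Tr T\rho_n=\Tr\big[(\Pi\ox\Pi)\rho_n\big]\ge1-2e^{-2u^2}.
\]
For the decoded state, put $\tilde\sigma=(\1_M\ox\Pi)\,\sigma\,(\1_M\ox\Pi)$. Its
marginal on ${A'}^n$ is $\Pi(\rho^A)^{\ox n}\Pi\le\lambda\1$, so
Lemma~\ref{lem:swap} gives
\[
  \Tr T\xi=s^n\Tr\big[W(\cD\ox\id)(\tilde\sigma)\big]\le|M|\lambda .
\]
Subtracting and using Eq.~\eqref{eq:fvdg}, we obtain
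\[
  1-2e^{-2u^2}-|M|\lambda\ \le\ \|\rho_n-\xi\|_1\ \le\ 2\epsilon ,
\]
which is Eq.~\eqref{eq:main}. If $\epsilon<\frac12$, a large enough constant $u$
makes the prefactor positive.
\end{proof}

The explicit bound of~\cite{Khanian} follows from one choice of $u$. Our $\theta$ is
the constant called $\theta_{RC}$ in the proof given there.

\begin{corollary}[{\cite[Theorem~3]{Khanian}}]\label{cor:original}
Let $\rho^{AR}$ be partially exchangeable and $\epsilon<\frac1{3\sqrt2}$. Let
$\delta,\eta,\eta'>0$ be such that
$\alpha=\sin^{-1}(3\epsilon+6\delta+6\eta+\eta')$ is defined. Then in both schemes,
for every $n\ge1$,
\[
  \log\cM(n,\epsilon)\ge nS(A)_\rho-\frac\theta2\sqrt{n\log\frac2\delta}
  -3\log\frac2{\eta^2}-\frac12\log\frac2{{\eta'}^2}
  -\frac14\log\frac1{\cos^2(2\alpha)} .
\]
\end{corollary}

\begin{proof}
For $u=\sqrt3/2$, the prefactor in Eq.~\eqref{eq:main} exceeds
$1-0.472-0.447>2^{-4}$. Hence
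\[
  \log\cM(n,\epsilon)\ge nS(A)_\rho-\frac\theta2\sqrt{3n}-4 .
\]
This implies the claim. Indeed, $\delta,\eta<\frac16$ and $\eta'<1$, so
$\log\frac2\delta>3$, $\,3\log\frac2{\eta^2}>4$, and the last two subtracted terms
are nonnegative.
\end{proof}

\subsection{Strong converse}

The pretty strong converse is now proved. To reach all errors below $1$, we apply
Lemma~\ref{lem:swap} also to swaps of only some of the $n$ pairs.

\begin{theorem}\label{thm:strong}
Let $\rho^{AR}$ be partially exchangeable, and put $d=|A|$ and
$\kappa=\theta+\sqrt{2\pi d}\,\log e$. For every $n\ge1$, every blind or visible
code of rate $Q<S(A)_\rho$ satisfies
\begin{equation}\label{eq:strong}
  \overline F\le2\exp\!\Big(-\frac{n\,(S(A)_\rho-Q)^2}{\kappa^2}\Big).
\end{equation}
Consequently, for every $\epsilon<1$,
\[
  \log\cM(n,\epsilon)\ge nS(A)_\rho-\kappa\sqrt{n\ln\frac{2}{\sqrt{1-\epsilon^2}}}\,.
\]
\end{theorem}

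\begin{proof}
Take $u=\sqrt n\,(S(A)_\rho-Q)/\kappa$, and define $\lambda$, $\Pi$ and
$\tilde\sigma$ as in the proof of Theorem~\ref{thm:main}. Then
\[
  |M|\lambda=e^{-t},\qquad\text{where } t=u\sqrt{2\pi nd}.
\]
Since $\lambda\ge d^{-n}$, we have $t\le n\ln d\le nd$.

Put $\tilde\xi=(\cD\ox\id)(\tilde\sigma)=(\1\ox\Pi)\xi(\1\ox\Pi)$. Let $W_j$ swap
$A_j$ with $A'_j$, and define the polynomial
\[
  f(z)=\Tr\Big[\tilde\xi\,\prod_{j=1}^n
  \Big(\frac{1-z}2\,\1+\frac{1+z}2\,sW_j\Big)\Big].
\]
At $z=0$ the product is a projector $G$, and $G\rho_n=\rho_n$ by Eq.~\eqref{eq:sym}.
By Eq.~\eqref{eq:support}, the triangle inequality and Eq.~\eqref{eq:tail},
\begin{equation}\label{eq:f0}
  \overline F\le\|G\sqrt\xi\|_2
  \le\|G(\1\ox\Pi)\sqrt\xi\|_2+\|(\1\ox(\1-\Pi))\sqrt\xi\|_2
  \le\sqrt{f(0)}+e^{-u^2}.
\end{equation}

We bound $f$ on the unit circle in two ways. First, each factor of the product is
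then unitary, since it acts as $1$ and $-z$ on the two eigenspaces of $sW_j$. So
$|f|\le1$ on the circle.

Second, for $J\subseteq\{1,\dots,n\}$, tracing out the systems $A'_j$ with
$j\notin J$ from $\tilde\sigma^{{A'}^n}\le\lambda\1$ gives
$\tilde\sigma^{A'_J}\le\lambda d^{\,n-|J|}\1$. Apply Lemma~\ref{lem:swap} to
$\tilde\sigma^{MA'_J}$ and to the channel that runs $\cD$ and keeps only $A_J$. This
yields
\[
  \Big|\Tr\Big[\tilde\xi\prod_{j\in J}W_j\Big]\Big|\le e^{-t}d^{\,n-|J|}.
\]
Expanding the product in $f$ over all $J$, we get for $z=e^{i\phi}$
\[
  |f(z)|\le e^{-t}\Big(d\,\frac{|1-z|}2+\frac{|1+z|}2\Big)^n
  \le e^{-t}\Big(1+\frac{d|\phi|}2\Big)^n\le e^{-t+nd|\phi|/2}.
\]

Use the second bound for $|\phi|\le\phi_0:=\frac{2t}{nd}\le2$ and the first on the
rest of the circle. If $f(0)>0$, Jensen's formula (Lemma~\ref{lem:jensen}) gives
\[
  \ln f(0)\le\frac1{2\pi}\int_{-\phi_0}^{\phi_0}
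  \Big(-t+\frac{nd|\phi|}2\Big)\mathrm d\phi=-\frac{t^2}{\pi nd}=-2u^2 .
\]
In all cases, therefore, $\sqrt{f(0)}\le e^{-u^2}$, and Eq.~\eqref{eq:f0} gives
Eq.~\eqref{eq:strong}. The last claim is trivial if $Q\ge S(A)_\rho$, and otherwise
follows from $\overline F\ge\sqrt{1-\epsilon^2}$.
\end{proof}

\section{Visible compression of general states}\label{sec:visible}

Now let $\rho^{AR}$ be arbitrary and let $\alpha>1$. The R\'enyi entanglement of
purification $E_{\alpha,p}(A:R)_\rho$ is the infimum of $S_\alpha(\tau^{AV})$ over
all extensions $\tau^{AVR}$ of $\rho^{AR}$. This agrees with the definition
in~\cite{Khanian}, because the extensions are exactly the states obtained by
applying a channel to a purifying system. Tensor products of extensions are
extensions, so the quantity is subadditive and its regularization is
\[
  E^\infty_{\alpha,p}(A:R)_\rho
  =\inf_n\frac1nE_{\alpha,p}(A^n:R^n)_{\rho^{\ox n}} .
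\]
The next proof keeps the use of Uhlmann's theorem from~\cite{Khanian}. It replaces
the entropy-fidelity inequality of van Dam and Hayden~\cite{vDH} by one application
of H\"older's inequality.

\begin{theorem}[{\cite[Theorem~10]{Khanian}}]\label{thm:visible}
For every source and every $\alpha>1$, a visible code of rate $Q$ satisfies
\[
  \overline F\le
  2^{-n\frac{\alpha-1}{2\alpha}\left(E^\infty_{\alpha,p}(A:R)_\rho-Q\right)} .
\]
\end{theorem}

\begin{proof}
Dilate the decoder to an isometry $M\hookrightarrow A^nV$, and let $G$ be the
projector onto its range, which has rank $|M|$. The dilated output $\xi^{A^nVR^n}$
is supported in the range of $G\ox\1$. By Uhlmann's theorem~\cite{Uhlmann}, some
extension $\tau^{A^nVR^n}$ of $(\rho^{AR})^{\ox n}$ has fidelity $\overline F$ with
it. By Eq.~\eqref{eq:support} and H\"older's inequality,
\[
  \overline F^{\,2}\le\Tr G\tau^{A^nV}
  \le|M|^{\frac{\alpha-1}\alpha}\,\|\tau^{A^nV}\|_\alpha
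  =2^{-\frac{\alpha-1}\alpha\left(S_\alpha(\tau^{A^nV})-nQ\right)} .
\]
Finally, $S_\alpha(\tau^{A^nV})\ge nE^\infty_{\alpha,p}(A:R)_\rho$ by the formula
for the regularization.
\end{proof}

A fixed rate below $\lim_{\alpha\to1^+}E^\infty_{\alpha,p}(A:R)_\rho$ is below
$E^\infty_{\alpha,p}(A:R)_\rho$ for some $\alpha>1$. At such a rate the fidelity
therefore decays exponentially.

\section{Blind compression of general states}\label{sec:blind}

Let $S_{\mathrm{KI}}\le S(A)_\rho$ be the optimal blind rate, which is the entropy
of the non-redundant part of $A$ in the Koashi-Imoto decomposition~\cite{KI,KW}. The
remaining bound, \cite[Theorem~15]{Khanian}, concerns super-unital decoders, meaning
$\cD(\1_M)\ge\1$. It states that on the non-redundant part and the reference, the
squared fidelity between the output and the $\delta$-typical projection of the
source is at most $|M|\,2^{-nS_{\mathrm{KI}}+n\delta}$.

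This follows from the hypothesis alone. Taking the trace of $\cD(\1_M)\ge\1$ shows
that $|M|$ is at least the output dimension of the decoder. That dimension is at
least $2^{nS_{\mathrm{KI}}}$, whether the output is taken to be $A^n$ or its
non-redundant part. Hence $|M|\,2^{-nS_{\mathrm{KI}}+n\delta}\ge1$, and the bound
holds. In other words, no code with a super-unital decoder has rate below
$S_{\mathrm{KI}}$. For general sources and unrestricted decoders, the blind strong
converse is Kuroiwa's theorem~\cite{Kuroiwa}, which we neither use nor reprove.

\section{Discussion}\label{sec:discussion}

Partial exchangeability says that the source is an eigenstate of the swap. This is a
linear condition, so it can be tested on the decoded state directly, without
introducing the environments of the encoder and the decoder. The threshold
$\frac1{3\sqrt2}$ in~\cite{Khanian} arises from smoothing parameters that add up
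along the chain rules. A single truncated swap gives the threshold $\frac12$, and
the swaps of all subsets together give the threshold $1$. In each case the
correction to $nS(A)_\rho$ is $O(\sqrt n)$. We have not optimized its constant, or
the exponent in Theorem~\ref{thm:strong}.

The swap argument depends on the symmetry~\eqref{eq:sym}. It does not decide whether
the strong converse holds for the visible compression of every source, or whether
$E^\infty_{\alpha,p}$ always tends to the regularized entanglement of purification
as $\alpha\to1^+$.

\appendix
\section*{Appendix: Two classical facts}

Hoeffding's inequality~\cite{Hoeffding} states that for independent random variables
$Z_1,\dots,Z_n$ with values in $[0,\theta]$ and common mean $\mu$, and for $u>0$,
\[
  \Pr\Big[\sum_{j=1}^n Z_j<n\mu-u\theta\sqrt n\Big]\le e^{-2u^2}.
\]
(For $\theta=0$ the event is empty.)

\begin{lemma}[Typicality]\label{lem:typical}
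Let $\rho$ be a state with smallest nonzero eigenvalue $2^{-\theta}$, and let $u>0$.
The eigenvalues of $\rho^{\ox n}$ that exceed $2^{-nS(\rho)+u\theta\sqrt n}$ sum to
at most $e^{-2u^2}$.
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_n$ independently from the distribution $(p_x)$ of the nonzero
eigenvalues of $\rho$. The variables $Z_j=-\log p_{x_j}$ lie in $[0,\theta]$ and
have mean $S(\rho)$. The sum in question is exactly the probability displayed above.
\end{proof}

The following consequence of Jensen's formula is used only in
Theorem~\ref{thm:strong}.

\begin{lemma}[{\cite[Theorem~15.18]{Rudin}}]\label{lem:jensen}
Every complex polynomial $f$ with $f(0)\ne0$ satisfies
\[
  \ln|f(0)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|f(e^{i\phi})|\,\mathrm d\phi .
\]
\end{lemma}

\end{document}
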